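\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The Price of Pairwise Attention:\\ How Well One Layer Can Estimate the Present}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention weighs each past token separately, whereas a Kalman filter discounts
a token by what has been observed since. We determine what this costs in the
latent-state model behind Dynamical Kernel Attention, when only some tokens are
relevant to the query. Let $R$ be the ratio of measurement variance to drift
variance per step. With $H$ linear heads, the best possible positional encoding
loses a factor $\Theta(R^{1/(2H+2)})$ in mean squared error. Nonlinear heads
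cannot remove the loss. For a $d$-dimensional state, a layer of width $m$ with
arbitrary scores, arbitrary values, exact arithmetic, and a ReLU readout of
constant depth and polynomial size loses $R^{\Theta(d/m)}$ at best. Forget gates
driven by relevance also lose a power of $R$. In contrast, two layers with one
head each stay within a factor $16$ of the Kalman filter on every context. They
use a new bias, the lag multiplied by the evidence collected during that lag.
\end{abstract}

\section{Introduction}

The value of an old measurement depends on what came after it. If many relevant
tokens have arrived since, it is redundant. If none has, it may be the best
evidence available. A filter tells these cases apart by tracking its own
uncertainty. An attention score sees only a query, a key, and their positions.

Dynamical Kernel Attention (DKA) \cite{dka} makes this restriction a
statistical one. It models tokens as noisy measurements of a drifting state,
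and obtains attention by replacing their joint likelihood with a product of
pairwise factors. It proves that the evidence so counted stays bounded in
context length, and leaves better pooling of correlated tokens to future work.
Bounded evidence, however, says little about accuracy. How far is pairwise
pooling from the optimal estimate? Can a better positional encoding, a robust
score, or a bank of heads close the gap?

We answer these questions for contexts in which relevant tokens are mixed with
irrelevant ones. The \emph{price} of an architecture is its mean squared error
divided by that of the Kalman filter, on the worst pattern of relevance. Our
contributions, summarized in Table~\ref{tab:summary}, are:

\textbf{(i)} The optimal price of $H$ linear heads over all positional
encodings, up to an absolute constant. Geometrically spaced sliding windows
attain it (Theorem~\ref{thm:linear}).

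\textbf{(ii)} A lower bound for heads with arbitrary scores and values and
unlimited precision. One layer needs width $\Theta(d\log R)$ to reach a
constant price, even if tokens are relevant independently at random
(Theorem~\ref{thm:general}). This is the main result.

\textbf{(iii)} A polynomial lower bound for forget gates that respond to the
relevance of the intervening tokens (Theorem~\ref{thm:gates}).

\textbf{(iv)} A correction to DKA's bias with price at most $16$ for all noise
levels, horizons, and context lengths. Two dot-product heads in successive
layers compute it (Theorem~\ref{thm:two}).

\begin{table}[h]
\centering
\caption{Best achievable price, up to absolute constant factors.}
\label{tab:summary}
\begin{tabular}{ll}
\toprule
Architecture & Price\\
\midrule
One layer, $H$ linear heads, any positional encoding & $R^{1/(2H+2)}$\\
One layer of width $m$, any scores and values & $R^{\Theta(d/m)}$\\
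One layer, $H$ heads with forget gates & at least $R^{1/(8H+2)}/H$\\
Two layers, one head each, width $d+O(1)$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Attention and filtering.}
Our model is the isotropic model of DKA \cite{dka}, with several sources
interleaved. Goel and Bartlett \cite{gb} approximate a Kalman filter of fixed
gain by an attention block that receives its own earlier estimates as tokens.
Here the layer receives only measurements, and the right gain depends on the
context. Parallel scans compute the exact filter \cite{sg,kla}, using a
recurrence in place of pairwise scores. The closest statistical lower bound we
know is that of Arda, Cayci, and Eryilmaz \cite{ace}, a regret floor for kernels
that depend only on lag, in regression with a static parameter. Normalization
escapes their floor. Our bounds allow normalization and nonlinear readouts, and
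Theorem~\ref{thm:general} allows any dependence on content. Pairwise
likelihoods for the Ornstein--Uhlenbeck process have also been studied as
estimators of its covariance parameters \cite{bbv}.

\paragraph{Limits of one layer.}
Known lower bounds concern tasks such as induction \cite{sht}, function
composition \cite{koz}, retrieval of extrema \cite{yu}, and Boolean functions
\cite{rst}. Our task is weighted averaging, the operation attention is built
for. Its error is an average over noise, and we rule out even polynomially poor
approximations. Cutting the context into an older and a newer part cannot give
this, since a Kalman filter sends only $d+1$ numbers across the cut. Like
Kozachinskiy \cite{koz}, we handle unlimited precision by treating part of the
attention sum as a parameter of the readout. Our reduction from noisy
estimation to that counting problem appears to be new. It is close in spirit to
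the linearization of streaming algorithms \cite{lnw} and to direct sums for the
coin problem \cite{bgw}.

\paragraph{Positional encoding and gating.}
RoPE \cite{rope}, ALiBi \cite{alibi}, and DKA score each pair of tokens
separately. Selective state-space models \cite{mamba}, forget gates \cite{fox},
and stick-breaking attention \cite{stick} let intervening tokens discount a key.
Contextual position encoding \cite{cope} measures position by counting selected
tokens. Our bias multiplies such a count by the lag. The time scale it selects
is classical: it is the bias--variance balance of kernel regression on an
irregular design \cite{gaiffas}, and it also appears in estimates for Krein
strings \cite{kk}.

\section{Method}

\subsection{Model}

A \emph{source} is a stationary process in $\mathbb R^d$ with decay $\mu>0$ and
isotropic forcing $\sigma^2$, measured with noise variance $\eta^2$. This is
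DKA's isotropic model in the frame where its rotation has been removed. We
choose units with $\sigma^2=1$ and write
\[
dx=-\mu x\,dt+dB,\qquad v:=\frac1{2\mu},\qquad R:=\frac{\eta^2}{\sigma^2},
\]
where $B$ is a Wiener process. Thus $v$ is both the stationary variance and the
memory length, and the drift over $R$ steps is comparable to the noise of one
token. The process is reversible, so we index time by the lag $t$ from the
present.

The context interleaves independent sources $x^1,x^2,\dots$, with labels in a
finite set of at least two integers. The token at lag $t\in\{0,\dots,N\}$ is
\[
z_t=(c_t,y_t),\qquad y_t=x^{c_t}(t)+\varepsilon_t,\qquad
\varepsilon_t\sim\mathcal N(0,RI),
\]
with independent noises. The target is the present state $x(0)$ of the query's
own source $x:=x^{c_0}$. The \emph{relevant} lags are $S=\{t:c_t=c_0\}$. The
Kalman filter run on these tokens is the optimal estimator, and $P(S)$ denotes
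its mean squared error per coordinate. The price of an estimator $\hat x$ is
\[
\rho(\hat x):=\sup_{\text{labels}}\frac{\E|\hat x-x(0)|^2}{d\,P(S)}\ \ge\ 1 .
\]
Estimators may depend on $v$, $R$, and $N$. Except in Theorem~\ref{thm:two}, we
assume $4\le R\le v$ and $N\ge R$. At a fixed signal-to-noise ratio $v/R$, a
power of $R$ is a power of the memory length. All functions are measurable, and
$c>0$ denotes an absolute constant.

The difficulty is the choice of time scale. If a fraction $p$ of the tokens is
relevant, an average over the last $T$ steps has error about $T+R/(pT)$. The
best window is $T=\sqrt{R/p}$, and no single pair of tokens reveals $p$.

\subsection{Linear Heads}

A \emph{linear head} computes $\sum_t k(t,c_t,c_0)\,y_t$ for an arbitrary real
kernel $k$, which may oscillate or change sign. The readout is any function of
the heads' sums, of $y_0$, and of all the labels. It can therefore apply a
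softmax normalization or a null slot, and combine the heads in the best way for
the pattern at hand.

\begin{theorem}[Optimal positional encoding]\label{thm:linear}
For every $H\ge1$, the infimum $\rho_H$ of the price over $H$ linear heads
satisfies
\[
c\,R^{1/(2H+2)}\ \le\ \rho_H\ \le\ 8\,R^{1/(2H+2)} .
\]
The upper bound is attained by sliding windows of lengths
$R^{1/2+h/(2H+2)}$, $h=1,\dots,H$ (Appendix~\ref{app:linear}).
\end{theorem}

A single head thus loses order $R^{1/4}$ whatever its kernel, and a constant
price takes $\Theta(\log R)$ heads. This gives a statistical reason for the
geometric banks of time scales in ALiBi and DKA.

\subsection{General Heads}

Scores may also depend on the measurements, as DKA's robust weights do, and
values may be nonlinear. A \emph{pairwise layer} has heads
\begin{equation}\label{eq:head}
o_h=\frac{\sum_t\pi_h(t,z_t,z_0)\,V_h(t,z_t,z_0)}{\sum_t\pi_h(t,z_t,z_0)},
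\end{equation}
where the weights $\pi_h\ge0$ and the vectors $V_h$ are arbitrary, subject to
the denominators being positive. A null slot can be absorbed into the term
$t=0$. The \emph{width} $m$ is the total dimension of $o=(o_h)_h$. Queries and
keys may have any dimension.

The readout must now be limited in some way, since one real number can encode
the whole context to any accuracy. A \emph{$(D,W)$-readout} works in $D\ge1$
rounds. In each round it chooses $W$ affine functions of $o$ and learns their
signs. It then outputs an affine function of $o$. Every choice may depend
arbitrarily on $z_0$ and on the earlier signs. This includes ReLU networks with
$D$ hidden layers of width $W$ and unbounded real weights. With $D=1$ and
$W=m2^b$, it includes every function of the outputs after each is rounded to
$b$ bits. Put
\[
\kappa:=D\,\frac{\log(RW)}{\log R}.
\]
Then $\kappa=O(1)$ when $D$ is constant and $W$ is polynomial in $R$.

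\begin{theorem}[Price of a pairwise layer]\label{thm:general}
Let $d\le R^c$ and $d\le m\le W$. Every pairwise layer of width $m$ with a
$(D,W)$-readout has price at least
\[
c\,R^{\,cd/(\kappa m)} .
\]
For some $p\in(0,1)$, the same bound holds for the ratio of average errors when
each lag $1\le t\le R$ is relevant independently with probability $p$ and older
tokens are irrelevant (Appendix~\ref{app:general}).
\end{theorem}

The windows of Theorem~\ref{thm:linear} give price at most $8R^{d/m}$ for
$m>d$, with one round of comparisons. So for $\kappa=O(1)$ the exponent has the
right order, and a constant price takes width $\Theta(d\log R)$. Hiding the
labels from the layer, so that it must infer relevance from residuals, cannot
lower its error.

The proof turns a good estimator into a memory. A layer of price $\rho$ works at
$k\asymp\log R/\log(2\rho)$ well-separated densities, and at each of them it
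responds to a different time scale. We write $kd$ numbers into the attention sum
of a small batch of tokens. A constant fraction of them can be read back, to
$\Omega(\log R)$ bits each, by adding simulated contexts of each density and
averaging the readout. But the readouts can distinguish only
$R^{O(\kappa m)}$ sums.

\subsection{Forget Gates}

A gate is not pairwise, so Theorem~\ref{thm:general} does not apply to it. In a
\emph{gated head}, each newer token multiplies a key's weight by $e^{-\alpha}$
if it is irrelevant and by $e^{-\beta}$ if it is relevant, with $\alpha\ge0$ and
$\beta>0$. The head computes
\[
\sum_{t\in S}e^{-\alpha(t-n_t)-\beta n_t}\,y_t,\qquad n_t:=|S\cap[0,t)| .
\]
The readout is unrestricted, as it was for linear heads.

\begin{theorem}[Price of forget gates]\label{thm:gates}
On an unbounded context, $H$ gated heads have price at least
$(c/H)\,R^{1/(8H+2)}$ (Appendix~\ref{app:gates}).
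\end{theorem}

The reason is that a gate's decay rate is affine in the density $p$, while the
optimal rate grows as $\sqrt p$.

\subsection{Lag, Evidence, and Depth}

A gate adds a multiple of the lag to a multiple of the count. Their product does
much better. Let the relevant tokens have lags $0=t_0<t_1<\cdots$ and noise
variances $R_0,R_1,\dots$, which may now differ. Define
\begin{equation}\label{eq:rule}
J_j:=\frac1v+\sum_{i<j}\frac1{R_i},\qquad
k_j:=\frac{e^{-t_jJ_j}}{t_j+R_j},\qquad
\hat x:=\frac{\sum_jk_j\,y_{t_j}}{1/v+\sum_jk_j}.
\end{equation}
Here $J_j$ is the evidence that competes with token $j$, namely the prior and
all newer relevant tokens. Keeping only the prior in $J_j$ gives the bias
$-t_j/v=-2\mu t_j$, which is the ALiBi bias derived in DKA.
Equation~\ref{eq:rule} adds the newer evidence to that slope.

\begin{theorem}[Constant price]\label{thm:two}
For every $v>0$ and all lags and variances, the estimate in
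Eq.~\ref{eq:rule} has at most $16$ times the Kalman error. If all $R_j=R$, the
same holds with $k_j=e^{-t_jJ_j}/R$. In that case price at most $16$ is attained
at every position by a causal transformer of width $d+O(1)$ with two attention
layers. Each layer has one dot-product softmax head with a null slot, and
between them is a tokenwise ReLU network of constant depth and size $O(N)$
(Appendix~\ref{app:two}).
\end{theorem}

The width does not depend on the number of sources. Equation~\ref{eq:rule} can
also be evaluated inside a single modified head, with one cumulative sum along
each row of the attention matrix.

\section{Conclusion}

Scoring tokens in pairs has a statistical cost that no choice of score removes.
At any fixed width, one layer is worse than the Kalman filter by a power of $R$.
The cost becomes a constant with logarithmically many heads, or with a second
layer that discounts each token by its lag times the newer evidence.

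The constants in our lower bounds are small, especially in
Theorem~\ref{thm:general}, so these results describe scaling and do not give
useful numbers at practical sizes. We have not determined the exact exponent for
general or gated heads. Theorem~\ref{thm:gates} covers only gates driven by
relevance, and Theorem~\ref{thm:two} takes relevance and noise levels as known.
We have not tested the new bias on language.

\appendix

\section*{Appendix Contents}

\noindent\textbf{Appendix~\ref{app:kalman}.} \emph{Test variables and bounds on the Kalman error.}\\
\textbf{Appendix~\ref{app:linear}.} \emph{Proof of Theorem~\ref{thm:linear}, by a rank argument.}\\
\textbf{Appendix~\ref{app:general}.} \emph{Proof of Theorem~\ref{thm:general}, by storing a message in an attention sum.}\\
\textbf{Appendix~\ref{app:gates}.} \emph{Proof of Theorem~\ref{thm:gates}, by a perturbation that no gate detects.}\\
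\textbf{Appendix~\ref{app:two}.} \emph{Proof of Theorem~\ref{thm:two} and the two-layer construction.}

\section{The Kalman Error}\label{app:kalman}

\paragraph{Setting.}
Coordinates are independent, so we work with one. Run backward from the present,
the source is
\[
x(t)=e^{-\mu t}x(0)+\int_0^te^{-\mu(t-s)}\,dB(s),\qquad x(0)\sim\mathcal N(0,v),
\]
with $B$ independent of $x(0)$. Hence $\E(x(t)-x(0))^2=2v(1-e^{-\mu t})\le t$.
Let $n(\tau)=|S\cap[0,\tau]|$. By convexity, the average of these $n(\tau)$
tokens has error at most $\tau+R/n(\tau)$. In particular,
\begin{equation}\label{eq:window}
P(S)\le\tau+R/n(\tau).
\end{equation}

\paragraph{Test variables.}
For a continuous, piecewise linear $g$ of compact support in $[0,\infty)$, put
$\xi_g:=g(0)x(0)/v+\int_0^\infty(g'+\mu g)\,dB$. The It\^o isometry and an
integration by parts give
\begin{equation}\label{eq:xi}
\Cov(\xi_g,x(t))=g(t),\qquad
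\Var\xi_g=\frac{g(0)^2}{2v}+\int_0^\infty\big(g'^2+\mu^2g^2\big).
\end{equation}
For the ramp $g(t)=(1-t/\tau)_+$ with $\tau\le v$, this gives
$\Var\xi_g\le1/\tau+1/v$.

Suppose a centered variable $\zeta$ is independent of everything an estimator
receives, and $\Cov(\zeta,x(0))=1$. Then $\E[(x(0)-\hat x)\zeta]=1$, so
\begin{equation}\label{eq:test}
\E(\hat x-x(0))^2\ge1/\Var\zeta .
\end{equation}

\begin{lemma}[Time scale]\label{lem:scale}
For relevant tokens at lags $t_j$ with variances $R_j$, let
\[
J(t):=\frac1v+\sum_{t_j\le t}\frac1{R_j},\qquad T:=\inf\{t>0:tJ(t)\ge1\}.
\]
Then $T\le v$, $J(T^-)\le1/T\le J(T)$, and the Kalman error is at least $T/2$.
\end{lemma}

\begin{proof}
The first two claims hold because $J\ge1/v$ is nondecreasing and right
continuous. Let $g$ be the ramp of length $T$, and let
$\zeta=\xi_g-\sum_jg(t_j)\varepsilon_{t_j}/R_j$. This variable is uncorrelated
with every measurement and jointly Gaussian with them, so it is independent of
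them. Also $\Cov(\zeta,x(0))=1$ and $\Var\zeta\le1/T+J(T^-)\le2/T$. Apply
Eq.~\ref{eq:test}.
\end{proof}

\section{Linear Heads}\label{app:linear}

\paragraph{Proof of the upper bound.}
Let $K=R^{1/(2H+2)}$ and $\tau_h=\sqrt R\,K^h$ for $1\le h\le H$, so that
$\tau_H=R/K$. Head $h$ sums the relevant tokens at lags up to $\tau_h$. Let
$\tau_0=0$ stand for the current token alone. The readout returns the average
for which $\tau_h+R/n(\tau_h)$ is smallest. By Lemma~\ref{lem:scale}, it suffices
to show that this minimum is at most $4KT$.

If $T>R/(2K)$, take $h=0$. Otherwise $T\le v/2$, so $J(T)\ge1/T$ gives
$n(T)\ge R/(2T)$. Since $n(T)\le T+1$ and $R\ge4$, we get $T\ge1$ and then
$2T\ge\sqrt R$. Thus some $h\ge1$ has $2T\le\tau_h\le2KT$, and its bound is at
most $2KT+2T$.

To write this as a pairwise layer, give each head the value
$(y_t,\mathbf 1\{t=0\})$. Its last output is then $1/n(\tau_h)$, so one round of
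at most $(H+1)^2$ affine tests selects the window. With
$H=\lfloor m/(d+1)\rfloor$, the price is at most $8R^{d/m}$. \hfill$\square$

\medskip
For the lower bound, we need to thin a block of lags so that no combination of
the kernels notices. The next lemma combines the rounding argument of Beck and
Fiala \cite{bf} with a barycentric spanner \cite{ak}.

\begin{lemma}[Thinning]\label{lem:thin}
Let $\mathcal W$ be a space of real functions on a finite set $I$, of dimension
at most $H$, and let $0<p\le1$. There is $I'\subseteq I$ with
$p|I|\le|I'|\le p|I|+2H+1$ such that, for all $w\in\mathcal W$,
\[
\Big|\sum_{I'}w-p\sum_Iw\Big|\le(2H+1)\sqrt H\,\|w\|_{\ell^2(I')} .
\]
\end{lemma}

\begin{proof}
Consider the $f\in[0,1]^I$ with $\sum f=p|I|$ and $\sum fw=p\sum w$ for all
$w\in\mathcal W$. They form a nonempty polytope, and a vertex $f$ has at most
$H+1$ fractional entries. Choose $A\subseteq I$, of size $\dim\mathcal W$, to
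maximize the absolute determinant of a basis of $\mathcal W$ evaluated on $A$.
By Cramer's rule, $\max_I|w|\le\sum_A|w|\le\sqrt H\|w\|_{\ell^2(A)}$. Take
$I'=A\cup\operatorname{supp}f$. Then $\mathbf 1_{I'}-f$ is nonnegative and has
sum at most $2H+1$, which gives both claims.
\end{proof}

\paragraph{Proof of the lower bound.}
Suppose the price is $\rho<\infty$. Let $K=\lceil10^4\rho\rceil$ and
$T_b=\lceil\sqrt R\,\rceil K^b$ for $0\le b\le H$. We derive a contradiction from
\begin{equation}\label{eq:room}
H^6KT_H\le R .
\end{equation}
It follows that $K^{H+1}>\sqrt R/(2H^6)$. This proves the bound, because
$(2H^6)^{1/(H+1)}$ is bounded.

\emph{The patterns.} Give relevant tokens label $1$ and all others label $2$.
Let $\mathcal W$ be the span of the $H$ kernels $t\mapsto k(t,1,1)$ on $t\ge1$.
Let $I_b$ be the set of integers in $(T_b,2T_b]$. For $0\le h\le H$, thin every
block $I_b$ by Lemma~\ref{lem:thin} with $p_h=K^{-2h}$. Let $S_h$ consist of $0$
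and these $H+1$ thinned blocks. By Eq.~\ref{eq:window},
$P(S_h)\le2T_h+R/(p_hT_h)\le3T_h$.

Reveal the irrelevant tokens to the readout. Its inputs are jointly Gaussian
with the target, so the best readout on $S_h$ is linear. In each coordinate it
is $\sum_{t\in S_h}w_h(t)y_t$, where $w_h\in\mathcal W$ on $t\ge1$ and $w_h(0)$
is free. Its error is at most $3\rho T_h$. The noise alone contributes
$R\sum_{S_h}w_h^2$, and the covariance of the error with $\xi_g$ is
$\sum_{S_h}w_hg-g(0)$. Hence
\begin{equation}\label{eq:two}
\|w_h\|^2:=\sum_{S_h}w_h^2\le\frac{3\rho T_h}R,\qquad
\Big|\sum_{S_h}w_hg-g(0)\Big|^2\le3\rho T_h\Var\xi_g .
\end{equation}

\emph{Where the weight lies.} Let $\bar u_{hb}$ be the sum of $w_h$ over
$S_h\cap[0,2T_b]$. For $b\ge h$, let $g$ equal one on $[0,2T_b]$ and fall
linearly to zero at $KT_b$. No relevant token lies on the slope, and
Eq.~\ref{eq:xi} gives $\Var\xi_g\le3/(KT_b)$ because $KT_b\le v$. For $b<h$, the
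sum has at most $2p_hT_b+4H^2$ terms, and we use Cauchy--Schwarz with
$p_hT_bT_h\le4RK^{b-h}$. By Eq.~\ref{eq:two},
\[
|\bar u_{hb}-1|\le3\sqrt{\rho K^{h-b-1}}\quad(b\ge h),\qquad
|\bar u_{hb}|\le5\sqrt{\rho K^{b-h}}+2H\|w_h\|\quad(b<h).
\]

\emph{Rank.} Let $u_{hb}=p_h\sum_{a\le b}\sum_{I_a}w_h$. Each row of $u$ is the
image of an element of $\mathcal W$ under one fixed linear map, so this
$(H+1)\times(H+1)$ matrix is singular. Lemma~\ref{lem:thin} gives
\[
|u_{hb}-\bar u_{hb}|\le\big(1+(2H+1)\sqrt{H(H+1)}\big)\|w_h\|\le6H^2\|w_h\| .
\]
Let $u^0_{hb}=\mathbf 1\{b\ge h\}$. By Eq.~\ref{eq:room}, every row of $u-u^0$
has absolute sum at most
\[
16\sqrt{\rho/K}+8H^2(H+1)\sqrt{3\rho T_H/R}\ \le\ 44\sqrt{\rho/K}\ <\ \tfrac12 .
\]
The inverse of $u^0$ is a difference matrix, with absolute row sums at most two.
So $u$ is invertible, a contradiction. \hfill$\square$

\section{General Heads}\label{app:general}

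\subsection{Adding a Few Tokens}

We use two standard facts about a Poisson process $\Pi$ with finite intensity
measure $\lambda$ \cite{lp}. The Mecke formula states that, for integrable $f$,
\[
\E\sum_{w\in\Pi}f(w,\Pi)=\int\E f(w,\Pi+\delta_w)\,\lambda(dw).
\]
The Poincar\'e inequality states that, for square-integrable $F$,
\[
\Var F(\Pi)\le\int\E|F(\Pi+\delta_w)-F(\Pi)|^2\,\lambda(dw).
\]
For a vector, $\Var$ denotes the sum of the variances of its coordinates.

\begin{lemma}[Linear response]\label{lem:poisson}
Let $F$ be vector valued with $|F|\le F_\infty$, and put
$a(w):=\E[F(\Pi+\delta_w)-F(\Pi)]$. Let $\Pi'$ be an independent Poisson process
of intensity $\psi\lambda$, where $0\le\psi\le\beta$ and
$Q:=\int\psi^2d\lambda\le1$. Then:
\begin{enumerate}
\item[(i)] $\int|a|^2d\lambda\le F_\infty^2$;
\item[(ii)] $\big|\E F(\Pi+\Pi')-\E F(\Pi)-\int a\psi\,d\lambda\big|\le F_\infty Q$;
\item[(iii)] $\Var\E[F(\Pi+\Pi')\mid\Pi']\le\beta F_\infty^2$.
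\end{enumerate}
\end{lemma}

\begin{proof}
For bounded scalar $f$, let $X_f=\sum_{w\in\Pi}f(w)-\int f\,d\lambda$. Then
$\E X_f^2=\int f^2d\lambda$, and the Mecke formula gives
$\E[FX_f]=\int af\,d\lambda$. Take $f$ to be a coordinate of $a$, apply
Cauchy--Schwarz to the same coordinate of $F$, and sum over coordinates. This
proves (i).

The law of $\Pi+\Pi'$ has density
$Y=e^{-\int\psi\,d\lambda}\prod_{w\in\Pi}(1+\psi(w))$ with respect to that of
$\Pi$. We have $\E Y=1$, $\E Y^2=e^Q$, and $\E[YX_\psi]=Q$. Hence
$\E(Y-1-X_\psi)^2=e^Q-1-Q\le Q^2$, and Cauchy--Schwarz gives (ii).

For (iii), apply the Poincar\'e inequality to $\Pi'$, bound $\psi$ by $\beta$,
and apply (i) to $F(\,\cdot+\Pi')$ for each fixed $\Pi'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\paragraph{Setting.}
Give relevant tokens label $1$ and all others label $2$. Let $\rho$ be the
supremum over $p$ of $\E|\hat x-x(0)|^2/(d\,\E P(S))$ under the random patterns of
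the theorem. It lies between one and the price, and we may assume it is finite.
Constants in $O(\cdot)$ are absolute. Put
\[
n:=R^{1/5},\qquad\Lambda:=n^{1/70},\qquad K:=\lceil C_1\rho\rceil,
\]
where $C_1\ge2$ is an absolute constant chosen in Step~2. By taking $c$ small, we
may assume that $\Lambda$ is large and $d\le\Lambda$. If $K^2>\Lambda$, the
theorem holds because $d/(\kappa m)\le1$. Otherwise let
$k=\lfloor\log\Lambda/(2\log K)\rfloor\ge1$, and for $1\le h\le k$ put
\[
T_h:=n^4K^{2h-2},\qquad\tau_h:=KT_h,\qquad p_h:=R/T_h^2,\qquad
L:=\lceil\tau_k\rceil .
\]
Thus $T_h$ is the best window at density $p_h$. We have
\begin{equation}\label{eq:sizes}
k\le\Lambda,\qquad n^4\le L\le\Lambda n^4,\qquad p_h\le n^{-3},\qquad
n/\Lambda^2\le p_hL\le n\Lambda .
\end{equation}
We will show that $k=O(\kappa m/d)$. Since $k\ge\log\Lambda/(4\log K)$, this gives
$\log K\ge cd\log R/(\kappa m)$, which proves the theorem.

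\paragraph{Step 1: a bounded function of a Poisson sum.}
For every lag $t\ge1$, draw in advance the token that appears there if the lag is
irrelevant. Draw also an auxiliary measurement $y^*\sim\mathcal N(x(0),LI)$, which
the layer does not see. Let $\omega$ consist of these variables and $z_0$.

Given $\omega$, the numerators and denominators of Eq.~\ref{eq:head} form a
vector $s^0+s(\Pi)\in\mathbb R^{m'}$, with $m'\le2m$. Here $s^0$ is its value when
no past token is relevant, $\Pi$ is the set of relevant pairs $(t,y_t)$ with
$t\ge1$, and
\[
s(\Pi):=\sum_{(t,y)\in\Pi}f(t,y),
\]
where $f(t,y)$ is the change caused by replacing the irrelevant token at lag $t$
with $(1,y)$.

For any $s\in\mathbb R^{m'}$, define $\phi(s)$ as follows. If a denominator of
$s^0+s$ is not positive, return $y^*$. Otherwise run the readout, and return the
nearest point to its output in $y^*+\{-A,\dots,A\}^d$, where
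$A=\lceil\Lambda n^2\rceil$. Then
\[
F:=(\phi-y^*)/n^2\qquad\text{satisfies}\qquad|F|\le F_\infty:=2\Lambda^{3/2}.
\]
The rounding takes $2dA\le R$ further tests. After clearing denominators, we
obtain the following description.
\begin{quote}
($*$) $F(s)$ is determined by $D+2$ adaptive rounds, each asking for the signs of
at most $RW$ polynomials in $s$ of degree at most $m$.
\end{quote}
Rounding increases the error in coordinate $i$ by at most
$1+(|x_i(0)-y_i^*|-A)_+$. The mean square of the last term is at most
$3L^2/A^2\le3n^4$.

Given $\omega$ and the path $x$, let $\Pi_h$ be a Poisson process on
$\{1,\dots,\lfloor R\rfloor\}\times\mathbb R^d$ whose intensity $\lambda_h$ equals
$p_h\,\mathcal N(x(t),RI)$ at lag $t$. Some lag is hit twice with probability at
most $Rp_h^2\le1/n$, independently of $(x,\omega)$. On that event, the mean squared
error of $\phi$ is $O(d\Lambda^2n^4)$. Conditioned on its complement, $\Pi_h$ is
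the random context of the theorem with $p=p_h/(1+p_h)$. For that context,
$n(T_h)$ in Eq.~\ref{eq:window} is one plus a binomial variable, so
$\E[1/n(T_h)]\le1/(pT_h)$ and $\E P(S)\le3T_h$. Therefore
\[
e_h:=\E\big[\,|\phi(s(\Pi_h))-x(0)|^2\bigm|\omega\big]
\qquad\text{satisfies}\qquad\E e_h=O(\rho dT_h).
\]
Also $\E\max_{t\le L}|x(t)-y^*|^2=O(dL)$. This follows from
$x(t)-x(0)=B(t)-\mu\int_0^tx$, Doob's inequality, and $L\le v$. By Markov's
inequality we can fix $\omega$ such that
\begin{equation}\label{eq:omega}
\sum_h\frac{e_h}{T_h}=O(\rho kd),\qquad
\E\Big[\max_{t\le L}|x(t)-y^*|^2\Bigm|\omega\Big]=O(dL).
\end{equation}
All probabilities below are conditional on this $\omega$.

\paragraph{Step 2: different densities respond to different lags.}
Let $g_b(t)=(1-t/\tau_b)_+$. The function $M_h(x):=\E[\phi(s(\Pi_h))\mid x]$ is
smooth in $x(1),\dots,x(\lfloor R\rfloor)$, with bounded gradient. Define the
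$d\times d$ matrices
\[
u_{hb}:=\E\sum_{t\ge1}g_b(t)\,\frac{\partial M_h}{\partial x(t)},
\qquad1\le h,b\le k,
\]
and let $u$ be the $kd\times kd$ matrix with these blocks. We estimate them in two
ways.

\emph{Short ramps.} Differentiating the Gaussian densities of the tokens gives
\begin{equation}\label{eq:score}
u_{hb}=\E[\phi\,\zeta_b^\top],\qquad
\zeta_b:=\sum_{(t,y)\in\Pi_h}g_b(t)\,\frac{y-x(t)}R .
\end{equation}
Given $x$, the coordinates of $\zeta_b$ are centered and uncorrelated, with
variance at most $p_h\tau_b/R=\tau_b/T_h^2$. We may therefore replace $\phi$ by
$\phi-x(0)$, and Bessel's inequality gives
$\|u_{hb}\|_F^2\le e_h\tau_b/T_h^2$.

\emph{Long ramps.} Applying Appendix~\ref{app:kalman} in each coordinate, put
\[
\xi_b:=\xi_{g_b}-\frac{y_0-x(0)}R-\frac{y^*-x(0)}L .
\]
Before conditioning, this Gaussian vector is uncorrelated with $y_0$ and $y^*$, so
it is independent of $\omega$. After conditioning, it is therefore still centered,
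with $\Cov(x(t),\xi_b)=g_b(t)I$. Its coordinates are independent, with variance at
most $1/\tau_b+1/v+1/R+1/L\le4/\tau_b$. It is a function of $(x,\omega)$, so
Gaussian integration by parts gives
$\E[\phi\,\xi_b^\top]=\E[M_h\xi_b^\top]=u_{hb}$. Hence
$u_{hb}-I=\E[(\phi-x(0))\xi_b^\top]$, and Bessel's inequality gives
$\|u_{hb}-I\|_F^2\le4e_h/\tau_b$.

Let $u^0$ have blocks $\mathbf 1\{b\ge h\}I$. Using the first estimate for $b<h$
and the second for $b\ge h$,
\[
\|u-u^0\|_F^2\le\sum_h\frac{e_h}{T_h}
\Big(\sum_{b<h}\frac{\tau_b}{T_h}+4\sum_{b\ge h}\frac{T_h}{\tau_b}\Big)
\le\frac{10}K\sum_h\frac{e_h}{T_h}\le\frac{kd}{32},
\]
by Eq.~\ref{eq:omega}, once $C_1$ is large enough. So at most $kd/2$ singular
values of $u-u^0$ exceed $1/4$. The inverse of $u^0$ has norm at most two. There is
thus a subspace $\mathcal V\subseteq\mathbb R^{kd}$ with
\begin{equation}\label{eq:rank}
\dim\mathcal V\ge kd/2,\qquad|u\theta|\ge|\theta|/4\quad\text{for all }\theta\in\mathcal V .
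\end{equation}

\paragraph{Step 3: writing a message.}
Let $r=\Lambda^6$, and let $G$ be the event $\max_{t\le L}|x(t)-y^*|\le rn^2$. By
Eq.~\ref{eq:omega}, $\Pr(G^c)=O(\Lambda^{-10})$. Put
\[
\epsilon_h:=\frac{n^{1/3}}{p_hL},\qquad q_h:=\frac{\epsilon_h\sqrt n}{\Lambda^7},
\qquad\Psi_h(s):=\frac1{q_h}\,\E\big[\mathbf 1_G\,F(s(\Pi_h)+s)\big].
\]
By Eq.~\ref{eq:sizes}, $n^{-2/3}/\Lambda\le\epsilon_h\le n^{-2/3}\Lambda^2$. The
map $\Psi=(\Psi_h)_h$ is our decoder. We claim that there is a vector
$\Psi^0\in\mathbb R^{kd}$ with the following property. For every
$\theta=(\theta_1,\dots,\theta_k)$ in the unit ball of $\mathbb R^{kd}$, some
$s_\theta\in\mathbb R^{m'}$ satisfies
\begin{equation}\label{eq:message}
|\Psi(s_\theta)-\Psi^0-u\theta|\le1/\Lambda .
\end{equation}

\emph{The batch.} Write $\theta(t)=\sum_bg_b(t)\theta_b$. Then
$|\theta(t)|\le\Lambda$, and $\theta(t)=0$ for $t\ge L$. Write also
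$\bar y=(y-y^*)/\sqrt R$ and $\Delta_t=(x(t)-y^*)/\sqrt R$. Let $\Pi'$ be a Poisson
process whose intensity at each lag $1\le t\le L$ is
\[
\frac{n^{1/3}}L\Big(1+\frac{\langle\theta(t),\bar y\rangle}{\Lambda^7}\Big)
\mathbf 1\{|\bar y|\le r\}\;\mathcal N(y^*,RI)(dy).
\]
This intensity is nonnegative and has total mass at most $2n^{1/3}$. It depends on
neither $h$ nor $x$, and we draw $\Pi'$ independently of $x$ and the $\Pi_h$. Its
density with respect to $\lambda_h$ is
\[
\psi=\epsilon_h\Big(1+\frac{\langle\theta(t),\bar y\rangle}{\Lambda^7}\Big)\gamma,
\qquad
\gamma:=\mathbf 1\{t\le L,\ |\bar y|\le r\}\,
e^{-\langle\bar y,\Delta_t\rangle+|\Delta_t|^2/2}.
\]
On $G$ we have $|\Delta_t|\le r/\sqrt n$, so $\gamma=1+O(r^2/\sqrt n)$ on its
support. Hence $\psi\le4\epsilon_h$ and
$\int\psi^2d\lambda_h\le8\epsilon_hn^{1/3}\le1$.

\emph{Linearization.} Let
$a_h(t,y)=\E[F(s(\Pi_h)+f(t,y))-F(s(\Pi_h))\mid x]$. Apply
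Lemma~\ref{lem:poisson} for each path in $G$, and average over paths. By (iii) and
Jensen's inequality, $\Psi_h(s(\Pi'))$ has standard deviation at most
\[
2F_\infty\sqrt{\epsilon_h}/q_h=O(\Lambda^9n^{-1/6})=O(\Lambda^{-2}).
\]
The remainder in (ii) contributes at most
$8F_\infty\epsilon_hn^{1/3}/q_h=O(\Lambda^{-2})$ to its mean. Collecting the terms
that do not involve $\theta$ in $\Psi_h^0$,
\begin{equation}\label{eq:mean}
\E\Psi_h(s(\Pi'))=\Psi_h^0+\frac1{\sqrt n}\,
\E\Big[\mathbf 1_G\int a_h\chi\,d\lambda_h\Big]+O(\Lambda^{-2}),
\qquad\chi:=\langle\theta(t),\bar y\rangle\gamma .
\end{equation}

\emph{Comparison with the response matrix.} Apply the Mecke formula to
Eq.~\ref{eq:score}. Since $y-x(t)$ is centered under $\lambda_h$, we may subtract
$M_h$ from the integrand. As $n^2/\sqrt R=1/\sqrt n$, this gives
\begin{equation}\label{eq:response}
(u\theta)_h=\frac1{\sqrt n}\,\E\int a_h\chi_0\,d\lambda_h,
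\qquad\chi_0:=\langle\theta(t),\bar y-\Delta_t\rangle .
\end{equation}
Fix a path in $G$ and a lag $t\le L$. Where $|\bar y|\le r$, we have
$|\chi-\chi_0|=O(\Lambda r^3/\sqrt n)=O(\Lambda^{-4})$. Elsewhere $\chi=0$ and
$|\bar y-\Delta_t|\ge r/2$, so $|\chi_0|\le2\Lambda|\bar y-\Delta_t|^2/r$. The
vector $\bar y-\Delta_t$ is standard Gaussian under $\mathcal N(x(t),RI)$, so this
bound has root mean square $O(\Lambda d/r)=O(\Lambda^{-4})$. The lags $t\le L$ carry
mass $p_hL\le n\Lambda$. By Lemma~\ref{lem:poisson}(i),
\[
\frac1{\sqrt n}\Big|\int a_h(\chi-\chi_0)\,d\lambda_h\Big|
=O\big(F_\infty\Lambda^{1/2}\Lambda^{-4}\big)=O(\Lambda^{-2}).
\]
In the same way, $n^{-1/2}|\int a_h\chi_0\,d\lambda_h|\le2\Lambda^3$ on every path,
so $G^c$ contributes $O(\Lambda^{-7})$ to Eq.~\ref{eq:response}. Combining this with
Eq.~\ref{eq:mean} and the variance bound,
\[
\E\big|\Psi(s(\Pi'))-\Psi^0-u\theta\big|^2=O(k\Lambda^{-4})\le\Lambda^{-2}.
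\]
Some realization $s_\theta=s(\Pi')$ therefore satisfies Eq.~\ref{eq:message}.

\paragraph{Step 4: counting messages.}
Let $\Theta$ be a maximal $20/\Lambda$-separated subset of the unit ball of
$\mathcal V$. Comparing volumes gives $|\Theta|\ge(\Lambda/20)^{kd/2}$. By
Eqs.~\ref{eq:rank} and~\ref{eq:message}, the points $\Psi(s_\theta)$ for
$\theta\in\Theta$ are $3/\Lambda$-separated.

Form $\hat\Psi$ by replacing the expectation in each $\Psi_h$ with an average over
$\lceil R\rceil$ independent samples of $(x,\Pi_h)$. Since
$q_h\ge n^{-1/6}\Lambda^{-8}$, every fixed $s$ satisfies
\[
\E|\hat\Psi(s)-\Psi(s)|^2\le\frac{kF_\infty^2\,n^{1/3}\Lambda^{16}}R
\le\frac1{2\Lambda^2}.
\]
By Markov's inequality and averaging, we can fix the samples so that
$|\hat\Psi(s_\theta)-\Psi(s_\theta)|\le1/\Lambda$ for at least half of $\Theta$.
Then $\hat\Psi$ takes at least $|\Theta|/2$ distinct values.

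On the other hand, $\hat\Psi(s)$ is determined by $k\lceil R\rceil$ evaluations of
$F$ at fixed translates of $s$. Run them in parallel and count round by round, as
in \cite{bmm}. By ($*$), once the earlier answers are fixed, a round asks for the
signs of at most $k\lceil R\rceil RW$ fixed polynomials in $s$. Any $j$ polynomials
of degree at most $m$ in $m'$ real variables realize at most $(Cmj)^{m'}$ sign
vectors in $\{-,0,+\}^j$, for an absolute constant $C$ \cite{warren,pr}. As
$m\le W$, the map $\hat\Psi$ takes at most $(RW)^{O(mD)}$ values. Hence
\[
kd\log\Lambda=O\big(mD\log(RW)\big),
\]
that is, $k=O(\kappa m/d)$. \hfill$\square$

\section{Forget Gates}\label{app:gates}

\paragraph{Setting.}
Let $K=\lfloor(R/2)^{1/(8H+2)}\rfloor$. We may assume $K\ge\max(H,2)$, since
otherwise the bound is below one. Take $S=\{0,s,2s,\dots\}$, where $s=2K^{4i}$ for
some $0\le i\le2H$, and put
\[
M:=\sqrt{R/s}\ge K,\qquad T:=sM=R/M .
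\]
Equation~\ref{eq:window} gives $P(S)\le2T$. Head $h$ gives the token at lag $js$
the weight $\theta_h^j$, where $\theta_h=e^{-\lambda_h}$ and
$\lambda_h=\alpha_h(s-1)+\beta_h$.

\paragraph{Proof.}
\emph{A density that suits no head.} Increasing $i$ by one multiplies $T$ by $K^2$
and divides $M$ by $K^2$. So each of the $2H$ numbers $\alpha_hT$ and $\beta_hM$
lies in $(1/K,K)$ for at most one $i$. Choose $i$ for which none does. Every head is
then \emph{slow}, with $\lambda_h\le2/(KM)$, or \emph{fast}, with
$\lambda_h\ge K/(2M)$ and hence $1-\theta_h\ge K/(4M)$. We count the current token as
one more fast head, with $\theta=0$.

\emph{A perturbation that no head detects.} Let $a=e^{-\mu s}$, and define the
all-pass filters
\[
A(z):=\prod_{\text{slow}}\frac{1-z/\theta}{1-\theta z},\qquad
C(z):=\prod_{\text{fast}}\frac{z-\theta}{1-\theta z}.
\]
Expand $G(z):=A(z)/(1-az)=\sum_jg_jz^j$ and $(C(z)-1)G(z)=\sum_j\nu_jz^j$. Note that
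$g_0=1$. In one coordinate, the innovations $x(js)-a\,x((j-1)s)$ are independent,
with variance $q=v(1-e^{-s/v})\ge s/2$. Put
\[
\zeta:=\frac{x(0)}v+\sum_{j\ge1}\frac{g_j-ag_{j-1}}q\,\big(x(js)-a\,x((j-1)s)\big)
+\sum_{j\ge0}\frac{\nu_j}R\,\varepsilon_{js}.
\]
Then $\Cov(\zeta,x(js))=g_j$ and $\Cov(\zeta,y_{js})=g_j+\nu_j$. The covariance of
$\zeta$ with a head is therefore $C(\theta)G(\theta)=0$, so Eq.~\ref{eq:test}
applies. By Parseval's identity, with norms in $L^2$ of the unit circle,
\[
\Var\zeta=\frac1v+\frac{\|A-1\|^2}q+\frac{\|(C-1)G\|^2}R .
\]

\emph{Its variance.} On the circle, $|1-\theta z|\ge\max(1-\theta,|1-z|/2)$. A slow
factor has modulus $1/\theta$ and differs from one by
$(1/\theta-\theta)/|1-\theta z|$. A fast factor has modulus one and differs from one
by at most $2|1-z|/(1-\theta)$. Thus $|A|\le e^{2H/(KM)}\le e$, and telescoping the
products gives
\[
|A-1|=O\Big(\min\Big\{1,\frac H{KM|1-z|}\Big\}\Big),\qquad
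|(C-1)G|=O\Big(\min\Big\{\frac{HM}K,\frac1{|1-z|}\Big\}\Big).
\]
The mean of $\min\{1,\delta/|1-z|\}^2$ over the circle is $O(\delta)$. Hence
\[
\Var\zeta=O\Big(\frac1R+\frac H{KMs}+\frac{HM}{KR}\Big)=O\Big(\frac H{KT}\Big).
\]
The error in each coordinate is $\Omega(KT/H)$, while $P(S)\le2T$. \hfill$\square$

\section{Lag Times Evidence}\label{app:two}

\paragraph{Setting.}
Let $T$ be as in Lemma~\ref{lem:scale}, and let $Z=1/v+\sum_jk_j$. We show that the
error per coordinate is at most $7.92\,T$, which is less than $16$ times the Kalman
error. We use
\begin{equation}\label{eq:elem}
\tfrac23(1-e^{-u})\le\frac u{1+u}\le1-e^{-u}\qquad(u\ge0).
\end{equation}
The right side follows from $e^u\ge1+u$. The left side is clear for $u\ge2$, and
follows from $1-e^{-u}\le2u/(2+u)$ for $u\le2$.

\paragraph{Proof of the error bound.}
\emph{Recent tokens carry enough weight.} For $t_j\le T$, Eq.~\ref{eq:elem} with
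$u=T/R_j$ gives
\[
k_j\ge\frac{e^{-TJ_j}}{T+R_j}\ge\frac23\int_{J_j}^{J_{j+1}}e^{-Tu}\,du .
\]
The term $1/v$ covers the interval $[0,J_0]$. Since $J(T)\ge1/T$,
\[
Z\ge\frac23\int_0^{1/T}e^{-Tu}\,du\ge\frac1{2.4\,T}.
\]
The weights $e^{-t_jJ_j}/R$ are larger, so they satisfy the same bound.

\emph{Old tokens carry little lag.} For $t_j>T$ we have $J_j\ge1/T$. For
$u\ge1/T$,
\[
(t_j-T)\,e^{-t_ju}\le\frac{e^{-Tu}}{eu}\le\frac Te\,e^{-Tu}.
\]
Equation~\ref{eq:elem} gives $k_j\le\int_{J_j}^{J_{j+1}}e^{-t_ju}du$. Therefore
\[
\sum_{t_j>T}k_j(t_j-T)\le\frac Te\int_{1/T}^\infty e^{-Tu}\,du=e^{-2}.
\]
For the weights $e^{-t_jJ_j}/R$, take $u=J_j$ and sum a geometric series. This gives
the bound $e^{-2}(T/R)/(1-e^{-T/R})$. The current token is relevant, so $T\le R$ and
the bound is at most $e^{-2}/(1-e^{-1})$. In both cases the sum is below $1/4$, and
hence
\[
\frac1Z\sum_jk_jt_j\le T+\frac{2.4\,T}4=1.6\,T .
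\]

\emph{The error.} In each coordinate,
\[
\hat x-x(0)=\frac1Z\Big(\sum_jk_j\varepsilon_{t_j}-\frac{x(0)}v\Big)
+\frac1Z\sum_jk_j\big(x(t_j)-x(0)\big).
\]
Since $k_jR_j\le1$, the first term has variance at most $1/Z\le2.4\,T$. By convexity,
the second has mean square at most $\sum_jk_jt_j/Z\le1.6\,T$. The total is at most
$(\sqrt{2.4}+\sqrt{1.6})^2T\le7.92\,T$.

\paragraph{Two-layer construction.}
Index the tokens by position $i$, in increasing time. Embed token $i$ as
$(y_i,1,i,c_i,c_i^2)$, with a few spare coordinates. Suppose first that each head
attends only to positions $j\le i$ with $c_j=c_i$, and let $n_i$ be their number.

The first head has logits $0$, null logit $0$, and values $1$. It returns
$n_i/(1+n_i)$. A piecewise linear function with $O(N)$ pieces, constant near each
possible input, recovers $n_i$. The square function is piecewise linear on any
range of integers, so a second hidden layer of size $O(N)$ computes
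$i\,n_i=\frac12\big((i+n_i)^2-i^2-n_i^2\big)$ exactly.

The second head has values $y_j$, null logit $-\log v$, and logits
\[
-(i-j)\Big(\frac1v+\frac{n_i-n_j}R\Big)-\log R .
\]
This is a bilinear form in $(1,i,n_i,i\,n_i)$ and $(1,j,n_j,j\,n_j)$, and so is a dot
product of a query and a key. Since $n_i-n_j$ counts the relevant tokens newer than
$j$, the head returns the estimate analyzed above.

Finally, replace the restriction $c_j=c_i$ by the logit $-M(c_i-c_j)^2$, which is also
bilinear in the embeddings. For large $M$, the counts are still recovered exactly. As
$M\to\infty$, the output converges in $L^2$ to the estimate above, uniformly over the
finitely many labelings and positions. That estimate has price at most $15.84$, so the
price is at most $16$ for large $M$. \hfill$\square$

\end{document}
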